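# When Does Entropy Regularization Preserve the Shape of a Combined Density Forecast?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Averaging the quantiles of log-concave forecasts on the real line gives a log-concave, and hence unimodal, forecast. We ask whether the same is true of the entropy regularized Wasserstein barycenter, with quadratic cost and entropy taken relative to Lebesgue measure. It is not. First, we find the exact worst-case curvature of the combined log density for log-concave and strongly log-concave inputs, in every dimension and for all weights. Second, we derive the exact amount of regularization that guarantees log-concavity. For $N\ge2$ equally weighted inputs whose log densities are at least as concave as that of $N(0,\sigma^2I)$, a regularization parameter $\gamma>0$ gives this guarantee if and only if $\gamma\ge 2\sigma^2(N-1)/(2N-1)$. For general log-concave inputs, no $\gamma>0$ does. Lastly, we show that for every $\gamma>0$, the barycenter of two uniform forecasts of suitably chosen, very different widths has as many modes as we like. These modes are shallow.

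**Key words:** Entropy regularization, Wasserstein barycenter, log-concavity, unimodality, forecast combination.

**JEL codes:** C53, C65

## 1 Introduction

In this paper, we study the shape of the density forecast combination proposed by Cumings-Menon and Shin (2020). They point out that a linear pool of unimodal forecasts can be bimodal, whereas quantile averaging preserves log-concavity (Genest, 1992). Because the quantile average can be too narrow, they widen it by entropy regularization. Their example with two Gaussians of equal variance suggests that nothing is lost in this step. There, regularization amounts to adding independent Gaussian noise, which always preserves log-concavity. But does the shape guarantee survive regularization when the inputs are not Gaussian?

We show that it does not, and we determine exactly when it can be recovered. For univariate inputs with prescribed lower bounds on the concavity of their log densities, log-concavity is guaranteed at $\gamma=0$ and from an explicit threshold $\gamma^\star$ onward. It can fail at every $\gamma$ in between. The threshold is the same in every dimension. We also show that regularization can destroy unimodality. The quantile average of two uniform densities is uniform, yet their regularized barycenter can have arbitrarily many modes.

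Zobel and Munk (2026) characterize which generalized concavity constraints the unregularized barycenter preserves on the line, and give counterexamples in higher dimensions. For the regularized barycenter, the Gaussian case is well understood (Cumings-Menon and Shin, 2020; del Barrio and Loubes, 2020; Janati et al., 2020), and Chizat (2023) proves smoothness for general inputs on compact domains. Carlier et al. (2021) bound the Hessian of the log density for strongly log-concave inputs. Their barycenter is a different one, in which the entropy of the combined density is penalized and the couplings are not regularized.

Our upper bound adapts the argument of Chewi and Pooladian (2023), who alternate the Brascamp–Lieb and Cramér–Rao inequalities for a single regularized transport problem; see also Fathi et al. (2020). Their bound is attained by Gaussians. Gaussian inputs cannot locate our threshold, since their barycenter is always log-concave, so most of our work goes into constructing extremal inputs. We are not aware of earlier work that identifies the threshold or shows that this barycenter creates modes from log-concave inputs on the line.

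Section 2 defines the combination rule and the input classes. Section 3 states the results on curvature and modes. Section 4 derives the threshold for the regularization parameter, and Section 5 concludes. The Appendix contains the proofs.

## 2 Regularized barycenters of log-concave forecasts

### 2.1 The combination rule

There are $N\ge2$ forecast densities $p_1,\dots,p_N$ on $\mathbb R^d$, with weights $\lambda_i>0$ that sum to one. For $\gamma>0$, let

$$\mathcal W_\gamma^2(p,q)=\inf_{\pi}\int|x-y|^2\,d\pi+\gamma h(\pi).$$

The infimum is over couplings of $p$ and $q$. Here $h(\pi)=\int\pi\log\pi$ if $\pi$ has a Lebesgue density, and $h(\pi)=\infty$ otherwise. The regularized barycenter is

$$q_\gamma=\arg\min_q\sum_{i=1}^N\lambda_i\mathcal W_\gamma^2(p_i,q),\tag{1}$$

where $q$ ranges over distributions with a finite second moment. When $\gamma=0$ and $d=1$, the corresponding rule is quantile averaging.

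### 2.2 The input classes

For $\sigma\in(0,\infty]$, let $\mathcal C(\sigma)$ be the set of probability densities $p$ for which $p(x)\exp(|x|^2/(2\sigma^2))$ is log-concave. Thus $\mathcal C(\infty)$ consists of all log-concave densities. For finite $\sigma$, the class contains the Gaussians with covariance at most $\sigma^2I$ and their truncations to convex sets. On the line, it also contains the two-piece normal densities used in fan charts, provided that neither scale exceeds $\sigma$.

Given $\sigma_1,\dots,\sigma_N$, put $\kappa_i=\gamma/(2\sigma_i^2)$, and let $v_i$ be the unique positive solution of

$$\frac1{v_i}=\kappa_i+\frac1{1+(1-\lambda_i)v_i}.\tag{2}$$

Equivalently, $\lambda_iv_i+\kappa_iv_i\{1+(1-\lambda_i)v_i\}=1$. Hence $v_i\le1/\lambda_i$, with equality exactly when $\sigma_i=\infty$. We write $\bar v=\sum_i\lambda_iv_i$.

## 3 Analytical results: Curvature and modes

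The first theorem gives the largest possible curvature of the combined log density.

**Theorem 1:** *Let $d\ge1$, $\gamma>0$ and $\sigma_1,\dots,\sigma_N\in(0,\infty]$. If $p_i\in\mathcal C(\sigma_i)$ for every $i$, then $q_\gamma$ exists, is unique, and has a smooth positive density that satisfies*

$$-\frac2\gamma I\ \le\ \nabla^2\log q_\gamma\ \le\ \frac2\gamma(\bar v-1)I.\tag{3}$$

*The upper constant is the best possible. For every $\epsilon>0$, there are symmetric, compactly supported inputs $p_i\in\mathcal C(\sigma_i)$ for which $\nabla^2\log q_\gamma$ has, at some point, an eigenvalue larger than $2(\bar v-1)/\gamma-\epsilon$.*

**Remark 1 (on the number of forecasters).** If the inputs are only known to be log-concave, then $\bar v=N$. The exact bound is then $2(N-1)/\gamma$, whatever the weights. The worst case therefore deteriorates as forecasters are added and as the regularization is weakened.

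**Remark 2 (on the extremal inputs).** Each forecaster contributes one potential to $\log q_\gamma$. In the tails, the curvature that this potential can have at a point is limited by curvature at a point closer to the center. That inner point differs across forecasters. We let each forecaster build up curvature along a separate sequence of locations, with all sequences ending at the same place.

The violation of log-concavity in this construction occurs far in the tails. The next theorem shows that the shape can also fail in the body of the distribution. Let $n$ denote the standard normal density.

**Theorem 2:** *Let $d=1$ and $N=2$, fix the weights, and let $p_1$ and $p_2$ be uniform on $[-\ell,\ell]$ and $[-L,L]$. Fix $T\ge1$, and set $M=\lambda_2L$ and $\gamma=2\ell M/T^2$.*

*(i) The equation*

$$w(x)\int_{-T}^Tn(x-z)w(z)\,dz=1,\qquad|x|\le T,\tag{4}$$

*has a unique positive continuous solution $w_T$. With $g_T=-\log w_T$, as $L/\ell\to\infty$,*

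$$\frac M\ell\,\bigl\{2Mq_\gamma(Ms)-1\bigr\}\ \longrightarrow\ -\lambda_1\bigl\{1+g_T''(Ts)\bigr\}\tag{5}$$

*in the sense of distributions in $s\in(-1,1)$.*

*(ii) For every $m$ there is $T_m$ such that, for each fixed $T\ge T_m$ and all sufficiently large $L/\ell$, the density $q_\gamma$ has at least $m$ strict local maxima.*

The product $\ell L$ can be held fixed while $L/\ell$ grows, so such examples exist for every $\gamma>0$. They also exist for every $N\ge2$, since the forecasters can be divided into two groups that report $p_1$ and $p_2$.

**Remark 3 (on the source of the modes).** The oscillation starts at the ends of the interval in Eqn (4). Near an end, part of the Gaussian kernel falls outside the interval, and $w$ must compensate. This raises the integral at points farther inside, where $w$ must then fall, and the corrections keep alternating. The resulting modes are shallow: in the interior, their height relative to the neighboring troughs tends to one as $L/\ell\to\infty$.

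## 4 On choosing a regularization that preserves log-concavity

Theorem 1 says that log-concavity is guaranteed exactly when $\bar v\le1$. This translates into a condition on $\gamma$.

**Corollary 1:** *Fix $d\ge1$ and the weights, and let $\gamma>0$.*

*(i) Suppose that every $\sigma_i$ is finite. There is a unique $\gamma^\star>0$ at which $\bar v=1$. The barycenter is log-concave for all inputs $p_i\in\mathcal C(\sigma_i)$ if and only if $\gamma\ge\gamma^\star$. Moreover, $\gamma^\star<\sum_i\lambda_i\sigma_i^2$.*

*(ii) If some $\sigma_i$ is infinite, then for every $\gamma>0$ there are inputs $p_i\in\mathcal C(\sigma_i)$ whose barycenter is not log-concave.*

**Simple example.** Take equal weights and a common $\sigma$. Setting $v_i=1$ in Eqn (2) gives

$$\gamma^\star=\frac{2(N-1)}{2N-1}\,\sigma^2.$$

This is $2\sigma^2/3$ for two forecasters and $26\sigma^2/27$ for fourteen. It increases to $\sigma^2$ as $N$ grows.

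Cumings-Menon and Shin (2020) select $\gamma$ by maximizing a predictive likelihood. For strongly log-concave inputs, restricting that search to $\gamma\ge\gamma^\star$ guarantees a log-concave forecast, and hence convex highest-density regions. The simpler restriction $\gamma\ge\sum_i\lambda_i\sigma_i^2$ also suffices. Both work in dimensions $d\ge2$, where the unregularized barycenter need not preserve log-concavity. The threshold describes a worst case, so particular inputs, such as Gaussians, may need no restriction.

## 5 Concluding remarks

Entropy regularization does not simply blur the quantile average. It can turn log-concave forecasts into a combination that is not log-concave, and uniform forecasts into one with many modes. For strongly log-concave inputs, enough regularization restores the guarantee, and we have found the exact amount.

Our threshold concerns log-concavity, and the threshold for unimodality may be smaller. We also leave open whether the added modes can be deep, and whether every pair of uniform forecasts of unequal widths produces them when $\gamma$ is small.

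## Appendix

Dividing all variables by $\sqrt{\gamma/2}$ changes the objective in Eqn (1) by an increasing affine transformation. We therefore take $\gamma=2$, so that $\kappa_i=1/\sigma_i^2$, until the proof of Corollary 1. We use the following standard results.

**(F1)** Let $X$ have density $e^{-f}$. If $f-b|x|^2/2$ is convex for some $b>0$, then $\operatorname{Cov}X\le I/b$ (Brascamp and Lieb, 1976). If $f$ is smooth with bounded Hessian, $\nabla^2f\le aI$, and $X$ has Gaussian tails, then $\operatorname{Cov}X\ge I/a$ (the Cramér–Rao inequality; see Chewi and Pooladian, 2023, Lemma 2).

**(F2)** Log-concave densities that converge in distribution to a density converge to it almost everywhere (Cule and Samworth, 2010, Proposition 2). Differentiable concave functions that converge on a dense subset of an open interval to a differentiable concave function converge locally uniformly, and so do their derivatives (Rockafellar, 1970, Theorems 10.8 and 25.7).

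**(F3)** A real log-concave random variable satisfies $E|X-EX|^3\le C(\operatorname{Var}X)^{3/2}$ with a universal constant $C$ (Borell, 1974).

### A.1 The potentials and the upper bound

Write $\Lambda f(y)=\log\int e^{x\cdot y-f(x)}dx$. Its gradient and Hessian at $y$ are the mean and covariance of the density proportional to $e^{x\cdot y-f(x)}$. Given functions $B_i:\mathbb R^d\to(-\infty,\infty]$, define

$$\psi_i=\Lambda B_i,\qquad H=\frac{|y|^2}2-\sum_j\lambda_j\psi_j,\qquad A_i=\psi_i+H,\qquad\phi_i=\Lambda A_i.\tag{A.1}$$

The function $\pi_i(x,y)=\exp\{x\cdot y-B_i(x)-A_i(y)\}$ has marginals $e^{\phi_i-B_i}$ and $e^{-H}$. Adding a constant $c_i$ to each $B_i$ multiplies all of these marginals by $\exp(-\sum_j\lambda_jc_j)$.

We call $(B_i)$ a *solution* for $(p_i)$ if three conditions hold:

- each $\psi_i$ is finite, with at most quadratic growth;
- $q=e^{-H}$ is a probability density with a finite second moment;
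- $p_i=e^{\phi_i-B_i}$ for every $i$.

This is a logarithmic form of the usual first-order conditions (Benamou et al., 2015; Cumings-Menon and Shin, 2020). We write $(X_i,Y)$ for a pair with density $\pi_i$.

**Lemma 1:** *If $(B_i)$ is a solution for log-concave inputs $(p_i)$, then $q$ is their unique barycenter.*

**Proof:** We first check that $B_i$ is $p_i$-integrable. Restricting the integral that defines $\phi_i$ to the unit ball gives $\phi_i\ge-C(1+|x|)$. Since $p_i$ is bounded, $B_i$ has a lower bound of the same form. Since $\pi_i$ has a finite second moment, the negative part of $\log\pi_i$ is $\pi_i$-integrable. Hence the positive part of $B_i$ is integrable as well.

Let $q'$ have a finite second moment, and let $\pi_i'$ couple $p_i$ and $q'$. Then

$$\int\frac{|x-y|^2}2d\pi_i'+h(\pi_i')=\mathrm{KL}(\pi_i'\|\pi_i)+\int\Bigl(\frac{|x|^2}2-B_i\Bigr)dp_i+\int\Bigl(\frac{|y|^2}2-A_i\Bigr)dq'.$$

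Because $\sum_i\lambda_iA_i=|y|^2/2$, the last terms cancel in the weighted sum. The middle terms do not depend on $q'$. Finally, $\mathrm{KL}(\pi_i'\|\pi_i)\ge\mathrm{KL}(q'\|q)$, and both sides vanish when $\pi_i'=\pi_i$. Thus $q$ is the unique minimizer. □

Define

$$F_i(v)=\Bigl(\kappa_i+\frac1{1+(1-\lambda_i)v}\Bigr)^{-1},\qquad v\ge0.$$

This function is increasing, has slope at most $1-\lambda_i<1$, and has fixed point $v_i$.

**Lemma 2:** *If $p_i\in\mathcal C(\sigma_i)$ for every $i$, there is a solution with $0\le\nabla^2\psi_i\le v_iI$.*

**Proof:** *Step 1: Existence for compact supports.* Suppose that the inputs are supported in the ball of radius $r$ about the origin. Consider $N$-tuples $(f_i)$ of $3r$-Lipschitz functions on this ball that vanish at the origin. They form a compact convex set in the uniform norm. Given such a tuple, apply Eqn (A.1) to $B_i=f_i-\log p_i$.

Each $\psi_i$ is $r$-Lipschitz, so $A_i-|y|^2/2$ is $2r$-Lipschitz. Under the density proportional to $e^{x\cdot y-A_i(y)}$, the mean of $\nabla A_i$ is $x$, by integration by parts. Hence $|\nabla\phi_i(x)-x|\le2r$. The map $(f_i)\mapsto(\phi_i-\phi_i(0))$ therefore sends the set into itself, and it is Lipschitz in the uniform norm. By Schauder's theorem it has a fixed point.

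At the fixed point, $e^{\phi_i-B_i}$ is a multiple of $p_i$. The multiple is the total mass of $\pi_i$, which is $\int e^{-H}$ for every $i$. Adding a common constant to the $B_i$ gives a solution, and $q$ has Gaussian tails.

*Step 2: The bound for compact supports.* Let $m_i=\sup_y\|\nabla^2\psi_i(y)\|$, which is at most $r^2$. Since every $\psi_j$ is convex,

$$\nabla^2A_i=I+(1-\lambda_i)\nabla^2\psi_i-\sum_{j\ne i}\lambda_j\nabla^2\psi_j\le\{1+(1-\lambda_i)m_i\}I.$$

By (F1), $\nabla^2\phi_i\ge\{1+(1-\lambda_i)m_i\}^{-1}I$. Thus $B_i=\phi_i-\log p_i$ is strongly convex with constant $1/F_i(m_i)$. Applying (F1) again gives $m_i\le F_i(m_i)$, and hence $m_i\le v_i$.

*Step 3: General supports.* Restrict each input to the ball of radius $r$ and renormalize it. The result remains in $\mathcal C(\sigma_i)$. We bound the corresponding solutions uniformly for large $r$.

The identities $E[Y\cdot\nabla H(Y)]=d$ and $\nabla\psi_i(Y)=E[X_i\mid Y]$ give

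$$E|Y|^2=d+\sum_i\lambda_iE[X_i\cdot Y].$$

So $E|Y|^2$ is bounded, and so is $|\nabla\psi_i(0)|\le|EX_i|+v_iE|Y|$. It follows that $H-H(0)$ is bounded on each ball. Since $e^{-H}$ has mass one, at least half of which lies in a fixed ball, $H(0)$ is bounded too. By adding constants with weighted sum zero to the $B_i$, we may assume that $\psi_i(0)=-H(0)$ for all $i$.

Along a subsequence, each $\psi_i$ now converges locally uniformly, and each measure $e^{-B_i}dx$ converges weakly to a measure $\nu_i$. The Laplace transforms are locally bounded, so they converge to that of $\nu_i$. The limit $\psi_i$ is therefore smooth, and it inherits the Hessian bounds. The limit $q$ is a probability density with a finite second moment.

The couplings converge vaguely to $e^{x\cdot y-A_i(y)}\nu_i(dx)\,dy$. This measure has second marginal $q$, so the convergence is weak, and its first marginal is $p_i$. Hence $\nu_i=e^{-\phi_i}p_i\,dx$, and we have a solution. □

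Since $\nabla^2\log q=\sum_i\lambda_i\nabla^2\psi_i-I$, Lemmas 1 and 2 prove existence, uniqueness, smoothness and Eqn (3).

### A.2 Sharpness

We choose the $B_i$ first and read off the inputs from Eqn (A.1). The following version of Laplace's method lets us check their shape.

**Lemma 3:** *Let $g$ be even and $C^2$ on $[-\rho,\rho]$, with $g''>0$ and $g'(\rho)\ge\tau>0$. Let $f_R:\mathbb R\to(-\infty,\infty]$ be even and $C^2$ on $[-R\rho,R\rho]$. Suppose that $f_R''(Rx)\to g''(x)$ uniformly on $[-\rho,\rho]$ as $R\to\infty$, and that*

$$f_R(x)\ge f_R(R\rho)+R\tau(x-R\rho)\quad\text{for }x\ge R\rho.$$

*Then, for every $\tau'<\tau$, uniformly on $|y|\le\tau'$,*

$$(\Lambda f_R)''(Ry)\to1/g''\bigl((g')^{-1}(y)\bigr).$$

**Proof:** It suffices to consider sequences $y_R\to y$ in $[-\tau',\tau']$. By evenness and integration, $f_R'(Rx)/R\to g'(x)$ uniformly. For large $R$, there is therefore $x_R$ with $f_R'(Rx_R)=Ry_R$, and $x_R\to x=(g')^{-1}(y)\in(-\rho,\rho)$. The quantity $(\Lambda f_R)''(Ry_R)$ is the variance of the density proportional to $e^{-G_R}$, where

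$$G_R(t)=f_R(Rx_R+t)-f_R(Rx_R)-Ry_Rt.$$

Pointwise, $G_R(t)\to g''(x)t^2/2$. Put $b=\frac12\min g''$. For large $R$ and $|Rx_R+t|\le R\rho$, we have $G_R(t)\ge bt^2/2\ge|t|-1/(2b)$. Outside this range, $G_R$ exceeds its value at the nearest endpoint by at least $R(\tau-\tau')\ge1$ times the distance. Hence $G_R(t)\ge|t|-1/(2b)$ everywhere, and dominated convergence applies. □

**Proof of sharpness in Theorem 1:** It is enough to treat $d=1$. Indeed, summing a univariate solution over the coordinates gives a solution for the product inputs, and these belong to the same classes.

*Step 1: Curvature levels.* Choose an integer $K\ge1$ and $\eta\in(0,1)$. Set $t_{i,K+1}=0$ and

$$t_{i,k}=(1-\eta)F_i(t_{i,k+1}),\qquad k=K,\dots,0.$$

Then $0<t_{i,k}<v_i$ for $k\le K$. Taking $K$ large and then $\eta$ small makes every $t_{i,0}$ as close to $v_i$ as we wish. Since $\lambda_iv_i\le1$, the number $\beta=\frac12(1-\max_{i,k}\lambda_it_{i,k})$ is positive.

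*Step 2: Locations.* For small $c>0$, put

$$c_i=c(1+i/N),\qquad\alpha_i=1+c_i-\sum_j\lambda_jc_j,\qquad r_i=c_i/\alpha_i.$$

The $r_i$ are distinct and lie in $[c/2,3c]$. Fix $c\le\min(1/32,\beta/2)$ so small that the points $r_i^k$, for $1\le i\le N$ and $1\le k\le K+1$, are distinct and lie in $(0,1/4)$. We also require, for all $i$ and $0\le k\le K$, that $2c<t_{i,k}$ and

$$\frac1{c_i}-\frac1\beta>\kappa_i,\qquad\frac1{t_{i,k}}-\frac1{1+(1-\lambda_i)t_{i,k+1}-2c}>\kappa_i.\tag{A.2}$$

The last inequality holds for small $c$ because $t_{i,k}<F_i(t_{i,k+1})$. Fix disjoint neighborhoods $J_{i,k}\subset(0,1/4)$ of the points $r_i^k$, $1\le k\le K+1$. Put $J_{i,0}=(1/2,2)$, a neighborhood of $r_i^0=1$.

*Step 3: Limiting potentials.* We define even, positive, continuous functions $V_i$ on $[-2,2]$. On $[0,2]$, the function $V_i$ equals $c_i$ except on the windows $[r_i^k-\delta_k,r_i^k+\delta_k]\subset J_{i,k}$, for $0\le k\le K$. On window $k$, it is symmetric about the center, attains its maximum $t_{i,k}$ there, and has average $c_i$. A narrow spike with a shallow dip on each side has these properties, for any width. The widths are chosen in Step 4.

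Let $\theta_i$ be even with $\theta_i''=V_i$, and put

$$a_i=\theta_i+\frac{y^2}2-\sum_j\lambda_j\theta_j.$$

Then $\theta_i'(y)=c_iy$ outside the windows of $V_i$ and at their centers. At each point of $[-1/2,1/2]$, at most one $V_j$ differs from $c_j$. Therefore

$$a_i''\ge1-\max_{j,k}\lambda_jt_{j,k}-2c\ge\beta\quad\text{on }[-1/2,1/2].$$

Also, $a_i'(1/2)=\alpha_i/2\ge1/4$, and for $0\le k\le K$,

$$a_i'(r_i^{k+1})=\alpha_ir_i^{k+1}=\theta_i'(r_i^k),\qquad a_i''(r_i^{k+1})\ge1+(1-\lambda_i)t_{i,k+1}-2c.\tag{A.3}$$

*Step 4: Widths.* Since $\theta_i'(2)=2c_i\le1/8$, the map $\chi_i=(a_i')^{-1}\circ\theta_i'$ is well defined from $[-2,2]$ into $[-1/2,1/2]$. We choose the widths so that

$$\frac1{V_i(y)}-\frac1{a_i''(\chi_i(y))}>\kappa_i\qquad\text{for }|y|\le2.\tag{A.4}$$

By symmetry, we may take $y\ge0$. Outside the windows of $V_i$, Eqn (A.4) follows from the first inequality in Eqn (A.2).

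On window $k$, we have $V_i\le t_{i,k}$ and $|\theta_i'(y)-\theta_i'(r_i^k)|\le c_i\delta_k$. By Eqn (A.3), $|\chi_i(y)-r_i^{k+1}|\le c_i\delta_k/\beta$. On $J_{i,k+1}$, the function $a_i''$ is continuous and depends only on the window of level $k+1$. It is constant there when $k=K$. Once level $k+1$ has been fixed, Eqns (A.2) and (A.3) thus give Eqn (A.4) on window $k$ for all small $\delta_k$. We choose the levels in the order $k=K,K-1,\dots,0$. By continuity, Eqn (A.4) holds with a uniform margin.

*Step 5: The inputs.* Let $\theta_i^*$ be the Legendre transform of $\theta_i$, restricted to $[-2c_i,2c_i]$. Define

$$B_i(x)=R^2\theta_i^*(x/R)\quad\text{for }|x|\le2c_iR,$$

and $B_i=\infty$ elsewhere. Add a common constant to the $B_i$ so that $\int e^{-H}=1$. This gives a solution for the symmetric, compactly supported densities $p_i=e^{\phi_i-B_i}$.

Lemma 3, with $g=\theta_i^*$, $\rho=2c_i$ and $\tau=2$, shows that $\psi_i''(Ry)\to V_i(y)$ uniformly on $[-1,1]$. Hence $A_i''(Ry)\to a_i''(y)$ uniformly on $[-1/2,1/2]$. Since $|\psi_j'|\le4cR$, we also have $A_i'(y)\ge y-8cR\ge R/4$ for $y\ge R/2$. We may therefore apply Lemma 3 to $A_i$, with $g=a_i$, $\rho=1/2$, $\tau=1/4$ and $\tau'=1/8$. Uniformly on $|y|\le2$,

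$$-(\log p_i)''\bigl(R\theta_i'(y)\bigr)=(B_i''-\phi_i'')\bigl(R\theta_i'(y)\bigr)\longrightarrow\frac1{V_i(y)}-\frac1{a_i''(\chi_i(y))}.$$

The points $R\theta_i'(y)$ cover the support of $p_i$. By Eqn (A.4), $p_i\in\mathcal C(\sigma_i)$ for large $R$. By Lemma 1, the barycenter is $q=e^{-H}$, and

$$(\log q)''(R)=\sum_i\lambda_i\psi_i''(R)-1\longrightarrow\sum_i\lambda_it_{i,0}-1.$$

This limit can be made arbitrarily close to $\bar v-1$. □

### A.3 Uniform forecasts

We extend solutions of Eqn (4) by zero outside $[-T,T]$, so that the equation reads $w\,(w*n)=1$ on $[-T,T]$.

**Lemma 4:** *If $w_T$ is a positive continuous solution of Eqn (4) for each $T\ge1$, then the number of sign changes of $\log w_T$ on $(-T,T)$ tends to infinity with $T$.*

**Proof:** We first bound $w_T$. For a unit interval $J\subset[-T,T]$ and $x\in J$, Eqn (4) gives $n(1)\,w_T(x)\int_Jw_T\le1$. Integrating over $J$ gives $(\int_Jw_T)^2\le1/n(1)$. Hence $w_T*n$ is bounded above, uniformly in $T$. By Eqn (4), $w_T$ is bounded away from zero on $[-T,T]$. Then so is $w_T*n$, and therefore $w_T$ is bounded above, again uniformly in $T$.

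Suppose that the number of sign changes stays bounded along a sequence $T\to\infty$. The functions $x\mapsto(w_T*n)(x-T)$ and their derivatives are uniformly bounded, so a subsequence converges locally uniformly to a function $u$. Put $w=1/u$ on $[0,\infty)$ and $w=0$ elsewhere. Then $w$ is bounded, $u=w*n$, and $w-1$ has finitely many sign changes on $(0,\infty)$. Thus there are $t_0>0$ and $\varsigma\in\{-1,1\}$ with $\varsigma(w-1)\ge0$ on $[t_0,\infty)$.

The function $u$ is real analytic and tends to zero at $-\infty$, so it is not identically one on any interval. Hence $\varsigma(w-1)\ge b>0$ on some interval $[t_1,t_2]$ with $t_0<t_1<t_2$. For large $y$,

$$\varsigma\{u(y)-1\}=\int\varsigma\{w(x)-1\}\,n(y-x)\,dx\ge b(t_2-t_1)\,n(y-t_1)-C\,n(y-t_0)>0.$$

Since $w(y)=1/u(y)$, this gives $\varsigma\{w(y)-1\}<0$, a contradiction. □

**Proof of Theorem 2:** The statement is invariant under rescaling. With $\gamma=2$, we have $\ell=T^2/M$, and the limit is $M\to\infty$. Take the solution from Lemma 2. It satisfies $|\psi_1'|\le\ell$, $0\le\psi_1''\le\ell^2$ and $0\le\psi_2''\le1/\lambda_2$. Hence $-\ell^2\le H''\le1$.

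*Step 1: The barycenter is nearly flat.* Put $D=\lambda_2X_2-Y$ and $S=Y/M$. Then $S+D/M$ is exactly uniform on $[-1,1]$. By Eqn (A.1),

$$E[D\mid Y]=-H'-\lambda_1\psi_1',\qquad\operatorname{Var}(D\mid Y)=\lambda_2(1-H''-\lambda_1\psi_1'')\le1,\tag{A.5}$$

where the functions are evaluated at $Y$. Integration by parts gives

$$E[(H')^4]=3E[(H')^2H'']\le3E[(H')^2]=3E[H'']\le3.$$

The conditional law of $D$ is log-concave because $B_2$ is convex. By (F3), $E|D|^3$ is bounded in $M$. In particular, $S$ converges in distribution to the uniform law on $[-1,1]$.

The density $\tilde q(s)=Mq(Ms)$ of $S$ satisfies $(\log\tilde q)''\le M^2\ell^2=T^4$. We apply (F2) to the log-concave functions $\tilde q(s)e^{-T^4s^2/2}$, after normalizing them. Locally uniformly on $(-1,1)$, this gives

$$\tilde q(s)\to\tfrac12,\qquad MH'(Ms)\to0.\tag{A.6}$$

*Step 2: The first correction.* Let $f$ be smooth with compact support in $(-1,1)$. Taylor's formula for $f(S+D/M)$ gives

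$$M^2\int f\,\bigl(\tfrac12-\tilde q\bigr)=M\,E[f'(S)D]+\tfrac12E[f''(S)D^2]+O(1/M).\tag{A.7}$$

Put $\Psi_M(s)=\psi_1(Ms)-\psi_1(0)$. By Eqn (A.5) and integration by parts,

$$M\,E[f'(S)D]=-E[f''(S)]-\lambda_1E[f'(S)\Psi_M'(S)].$$

Here $E[f''(S)]\to\frac12\int f''=0$. For the second term in Eqn (A.7), Eqn (A.5) gives

$$E[D^2\mid Y]=\lambda_2-\lambda_2H''-\lambda_1\lambda_2\psi_1''+(H'+\lambda_1\psi_1')^2.$$

Integration by parts also gives

$$E[f''(S)H'']=E[f''(S)(H')^2]-M^{-1}E[f'''(S)H'].$$

Together with Eqn (A.6) and $\ell\to0$, these identities show that $E[f''(S)D^2]\to0$. Therefore

$$M^2\int f\,\bigl(\tilde q-\tfrac12\bigr)=\lambda_1E[f'(S)\Psi_M'(S)]+o(1).\tag{A.8}$$

*Step 3: The limit of $\Psi_M$.* Given $S=s$, the variable $X_1/\ell$ has law $e^{T^2\xi s-\Psi_M(s)}\nu_M(d\xi)$, where $\nu_M$ is a probability measure on $[-1,1]$. Along any subsequence on which $\nu_M$ converges weakly to some $\nu$, the functions $\Psi_M$ and their derivatives converge locally uniformly to $\Psi(s)=\log\int e^{T^2\xi s}\nu(d\xi)$ and its derivative.

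The joint law of $(X_1/\ell,S)$ then converges to $e^{T^2\xi s-\Psi(s)}\nu(d\xi)\,ds/2$ on $[-1,1]^2$. Both marginals of this limit are uniform. Hence $\nu$ has a positive continuous density, and the limit has a density of the form

$$\exp\{T^2\xi s-\Phi(\xi)-\Psi(s)\}$$

with $\Phi$ continuous.

There is only one density of this form with uniform marginals. Indeed, if $\pi$ and $\pi'$ are two of them, then $\log(\pi/\pi')$ is a function of $\xi$ plus a function of $s$. This gives $\int(\pi-\pi')\log(\pi/\pi')=0$, and so $\pi=\pi'$. The limit is therefore independent of the subsequence and symmetric in $(\xi,s)$. Consequently $\Phi-\Psi$ is constant, and

$$e^{\Psi(s)}=C\int_{-1}^1e^{T^2\xi s-\Psi(\xi)}d\xi,\qquad|s|\le1.$$

Write $\Psi(s)=T^2s^2/2+g_T(Ts)+\text{constant}$. For a suitable constant, the last display is Eqn (4) for $w_T=e^{-g_T}$. Conversely, any positive continuous solution $w$ of Eqn (4) gives the density $w(x)n(x-z)w(z)/(2T)$, which has uniform marginals on $[-T,T]^2$. The same uniqueness argument shows that $w=w_T$.

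The right side of Eqn (A.8) thus converges to

$$\frac{\lambda_1}2\int f'\Psi'=-\frac{\lambda_1T^2}2\int f(s)\{1+g_T''(Ts)\}\,ds.$$

Since $M^2/T^2=M/\ell$, this proves part (i).

*Step 4: Counting modes.* By Lemma 4 and two applications of the mean value theorem, the number of sign changes of $g_T''$ on $(-T,T)$ tends to infinity. For all large $T$, there are therefore $2m+1$ disjoint intervals in $(-1,1)$ on which $-g_T''(Ts)$ has the successive signs $-,+,-,\dots,+,-$.

Test Eqn (5) against a nonnegative bump function on each interval. For large $M$, the function $(M/\ell)(2\tilde q-1)+\lambda_1$ takes values with these signs at $2m+1$ increasing points. It has a local maximum between each pair of consecutive negative points. These $m$ maxima are strict because $q$ is real analytic and not constant. □

### A.4 The threshold

**Proof of Corollary 1:** We return to general $\gamma$. By Theorem 1, log-concavity holds for all admissible inputs if and only if $\bar v\le1$.

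If $\sigma_i$ is finite, then $v_i$ decreases continuously and strictly from $1/\lambda_i$ to zero as $\gamma$ runs over $(0,\infty)$. If every $\sigma_i$ is finite, $\bar v$ therefore decreases strictly from $N$ to zero and equals one at a unique $\gamma^\star$.

Eqn (2) implies $1/v_i>\kappa_i+1/(1+v_i)$, that is, $v_i(1+v_i)<2\sigma_i^2/\gamma$. At $\gamma=\gamma^\star$, Jensen's inequality gives

$$2=\bar v(1+\bar v)\le\sum_i\lambda_iv_i(1+v_i)<\frac2{\gamma^\star}\sum_i\lambda_i\sigma_i^2.$$

This proves part (i). If some $\sigma_i$ is infinite, then $\lambda_iv_i=1$ and the other terms of $\bar v$ are positive. Thus $\bar v>1$ for every $\gamma$, which proves part (ii). □

## References

Benamou, J.-D., G. Carlier, M. Cuturi, L. Nenna, and G. Peyré (2015): "Iterative Bregman projections for regularized transportation problems," *SIAM Journal on Scientific Computing*, 37, A1111–A1138.

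Borell, C. (1974): "Convex measures on locally convex spaces," *Arkiv för Matematik*, 12, 239–252.

Brascamp, H. J. and E. H. Lieb (1976): "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *Journal of Functional Analysis*, 22, 366–389.

Carlier, G., K. Eichinger, and A. Kroshnin (2021): "Entropic-Wasserstein barycenters: PDE characterization, regularity, and CLT," *SIAM Journal on Mathematical Analysis*, 53, 5880–5914.

Chewi, S. and A.-A. Pooladian (2023): "An entropic generalization of Caffarelli's contraction theorem via covariance inequalities," *Comptes Rendus Mathématique*, 361, 1471–1482; arXiv:2203.04954.

Chizat, L. (2023): "Doubly regularized entropic Wasserstein barycenters," arXiv:2303.11844.

Cule, M. and R. Samworth (2010): "Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density," *Electronic Journal of Statistics*, 4, 254–270.

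Cumings-Menon, R. and M. Shin (2020): "Probability forecast combination via entropy regularized Wasserstein distance," Federal Reserve Bank of Philadelphia Working Paper 20-31.

del Barrio, E. and J.-M. Loubes (2020): "The statistical effect of entropic regularization in optimal transportation," arXiv:2006.05199.

Fathi, M., N. Gozlan, and M. Prod'homme (2020): "A proof of the Caffarelli contraction theorem via entropic regularization," *Calculus of Variations and Partial Differential Equations*, 59, 96.

Genest, C. (1992): "Vincentization revisited," *The Annals of Statistics*, 20, 1137–1142.

Janati, H., M. Cuturi, and A. Gramfort (2020): "Debiased Sinkhorn barycenters," *Proceedings of the 37th International Conference on Machine Learning*; arXiv:2006.02575.

Rockafellar, R. T. (1970): *Convex Analysis*, Princeton University Press.

Zobel, M. and A. Munk (2026): "Structure preservation of 2-Wasserstein barycenters on the real line with applications to log-concave distributions," arXiv:2611.30633.
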